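# On the Role of a Random Linear Objective in Barrier Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the objective is linear, the first Newton step after a reduction of the barrier parameter is known to be long and accurate near a nondegenerate solution. We prove a global version of this fact that holds for most linear objectives and needs no nondegeneracy. The feasible region is any convex set in $\mathbb R^n$ with a self-concordant barrier $-\ln\pi$, where $\pi$ is a polynomial and both its degree and the self-concordance parameter are at most $m$. Only the objective is random: it is uniform in a ball of radius $\sigma$, measured in the local norm at a nearly central starting point. In exact arithmetic, a primal barrier method then reduces the barrier parameter by a factor $\epsilon$ in an expected number of Newton steps of order
$$m^{5/2}\big(n\ln m+\ln(1/\sigma)\big)+m\ln\ln(1/\epsilon).$$
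For semidefinite, convex quadratically constrained, and all other hyperbolic programs, the exponent $5/2$ improves to $3/2$. The bounds contain no condition number and do not depend on the coefficients of the constraints. The main tool is a maximal inequality for the velocity of the central path as a function of the objective.

## 1 Introduction

We study barrier methods for the problem
$$\min\ g^Tx\qquad\text{subject to}\qquad x\in\operatorname{cl}D, \tag{1}$$
where $D\subset\mathbb R^n$ is an open convex set on which a polynomial $\pi$ is positive, and on whose boundary $\pi$ vanishes. For polynomial constraints $c_i(x)\ge0$ we take $\pi=\prod_ic_i$. For a linear matrix inequality $X(x)\succeq0$ we take $\pi=\det X$. The barrier function is
$$P(x;\mu)=g^Tx+\mu B(x),\qquad B(x)=-\ln\pi(x), \tag{2}$$
and its minimizers $x(\mu)$ form the central path.

Suppose that $x$ is close to $x(\mu)$, that $\mu$ is replaced by $\theta\mu$ with $0<\theta<1$, and that $p$ is the Newton direction for $P(\cdot;\theta\mu)$ at $x$. Jarre and Wright [10] showed that, because the objective is linear, the step $\theta p$ asymptotically reaches $x(\theta\mu)$ and is feasible over almost its whole length. Wright [20] later derived superlinear convergence for linear objectives. These results assume nondegeneracy, strict complementarity, and second-order sufficiency, and they apply below an unspecified value of $\mu$. They do not say how much of the path admits long steps, or how many Newton steps are needed in all.

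Later work on curved constraints is also local. Luo, Sturm, and Zhang [12] prove superlinear convergence for strictly complementary semidefinite programs, and [13] pursues it by reparametrizing the path. Nesterov and Tunçel [16] treat hyperbolic programs that have a sharp minimum and satisfy a further boundedness condition. The standard global bound is $O(\sqrt m\ln(1/\epsilon))$ steps for reducing $\mu$ by a factor $\epsilon$, where $m$ is the self-concordance parameter [15].

More is known for linear programming. Vavasis and Ye [19] show that the path is nearly straight outside a few intervals, whose lengths depend on a condition number of the constraint matrix; see also [2]. Monteiro and Tsuchiya [14] bound the number of predictor-corrector steps in terms of such a condition number and $\ln\ln(1/\epsilon)$. The dependence on the data cannot simply be dropped. In the examples of [1], path following takes exponentially many steps although $\ln\ln(1/\epsilon)$ is polynomial in the dimension.

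Probabilistic analyses remove condition numbers by making the constraints random; see [18] for linear programming and [3, 21] for conic feasibility. Such perturbations destroy the structure and the degeneracy of the region. For a fixed semialgebraic region, almost every linear objective has a well-behaved minimizer [6], but this statement is qualitative.

Here we fix the region, assume that $B$ is a self-concordant barrier, and perturb only $g$. We show that the steps of [10], with a short-step safeguard, take a nearly central starting point to accuracy $\epsilon$ in an expected number of Newton steps that is polynomial in $n$, $m$, $\ln(1/\sigma)$, and $\ln\ln(1/\epsilon)$. Here $\sigma$ is the size of the perturbation in the local norm, and $m$ also bounds the degree of $\pi$. To our knowledge, no such bound was known for semidefinite or convex quadratically constrained programs. The precise statement is Theorem 4.4. A small example shows the mechanism.

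- **Example:** Consider
$$\min\ sx_1+x_2\quad\text{subject to}\quad x_1\ge0,\quad x_2-x_1^2\ge0. \tag{3}$$
On the central path,
$$x_2-x_1^2=\mu,\qquad x_1=\tfrac14\big(\sqrt{s^2+8\mu}-s\big),\qquad x_1'(\mu)=(s^2+8\mu)^{-1/2}.$$
At $x(\mu)$ we have $\theta p=-(1-\theta)\mu x'(\mu)$. After this step the quadratic constraint has the value
$$\theta\mu-\frac{(1-\theta)^2\mu^2}{s^2+8\mu}. \tag{4}$$
For $s=0$, strict complementarity fails, and the step is infeasible for all $\theta\le0.1$, however small $\mu$ is. For $s\ne0$, long steps become possible once $\mu\ll s^2$. The quantity $\sup_\mu|x_1'(\mu)|=1/|s|$ tells the two cases apart. It exceeds $K$ only for $s$ in a set of length $2/K$.

In Section 3 we show that the last observation holds for every region in our class, up to a factor $m^{O(n)}$. In Section 4 we show that a bound on $x'$ makes the Newton direction accurate outside at most $m$ intervals of $\ln\mu$. The lengths of these intervals depend only on the logarithm of the bound.

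Throughout, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $|\cdot|$ for the Euclidean norm and for the length of an interval. A prime denotes differentiation with respect to $\mu$.

## 2 Assumptions and Basic Facts

We assume that $D$ is convex, contains no line, and is a connected component of $\{\pi>0\}$. We also assume that, for some integer $m\ge2$, the degree of $\pi$ is at most $m$ and $B$ is a self-concordant barrier on $D$ with parameter at most $m$. That is, with
$$H=\nabla^2B\succ0,\qquad \|u\|_x=(u^TH(x)u)^{1/2},\qquad \|w\|_x^*=(w^TH(x)^{-1}w)^{1/2},$$
we have $|\nabla^3B(x)[u,u,u]|\le2\|u\|_x^3$ and $\|\nabla B(x)\|_x^*\le\sqrt m$ on $D$.

We measure centrality by the vector $w$ of [10], in the local norm suggested at the end of that paper:
$$w=g/\mu+\nabla B(x),\qquad\delta(x,\mu)=\|w\|_x^*.$$
The following facts are standard [15, Chapter 4]. Let $x\in D$ and $r=\|y-x\|_x$.

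**(F1)** If $r<1$, then $y\in D$ and $(1-r)^2H(x)\preceq H(y)\preceq(1-r)^{-2}H(x)$. If moreover $x=x(\mu)$, then $\delta(y,\mu)\le r/(1-r)^2$.

**(F2)** If $y\in D$, then $(\nabla B(y)-\nabla B(x))^T(y-x)\ge r^2/(1+r)$. If $y\in\operatorname{cl}D$, then $\nabla B(x)^T(y-x)\le m$.

**(F3)** If $\delta=\delta(x,\mu)<1$, then $x(\mu)$ exists and $\|x-x(\mu)\|_x\le\delta/(1-\delta)$. A full Newton step for $P(\cdot;\mu)$ reduces $\delta$ to at most $\delta^2/(1-\delta)^2$, which is at most $2\delta^2$ when $\delta\le1/4$.

If $\delta\le1/9$ and $1/\mu$ is increased by a factor of at most $1+1/(8\sqrt m)$, then $\delta$ stays at most $1/4$, and one Newton step restores $\delta\le1/9$. This *short-step method* halves $\mu$ in $\lceil8\sqrt m\rceil$ steps. It also shows that if $x(\mu_0)$ exists, then $x(\mu)$ exists for all $\mu\in(0,\mu_0]$. By (F2) and (F3), a point with $\delta(x,\mu)\le1/4$ has objective value within $2m\mu$ of the optimum.

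Differentiating $g+\mu\nabla B(x(\mu))=0$ gives
$$\mu x'=-H^{-1}\nabla B=H^{-1}g/\mu,\qquad g^Tx'=-\mu\nabla B^Tx'=(\|\nabla B\|_x^*)^2\in[0,m]. \tag{5}$$
At any $x\in D$, the Newton direction $p$ for $P(\cdot;\theta\mu)$ satisfies
$$\theta p=-H(x)^{-1}\big[(1-\theta)g/\mu+\theta w\big]. \tag{6}$$

We need to compare norms along the path; a conic version of the following estimate is in [16, Lemma 4]. Let $y\in\operatorname{cl}D$ and $z=(x+y)/2$. By (F2),
$$m\ge\nabla B(z)^T(y-z)\ge\tfrac12\nabla B(x)^T(y-x)+r/2-1.$$
Hence $\|y-x\|_x\le3m-\nabla B(x)^T(y-x)$. Now let $\mu_1\le\mu_2$, and let $u$ satisfy $\|u\|_{x(\mu_2)}=1$, with its sign chosen so that $g^Tu\le0$. Take $x=x(\mu_1)$, and let $y$ be either $x(\mu_2)$ or $x(\mu_2)+u$. By (5),
$$-\nabla B(x)^T(y-x)=g^T(y-x)/\mu_1\le m(\mu_2/\mu_1-1),$$
so $\|y-x\|_x\le3m\mu_2/\mu_1$ in both cases. It follows that
$$\|u\|_{x(\mu_1)}\le6m\,\frac{\mu_2}{\mu_1}\,\|u\|_{x(\mu_2)}\qquad\text{for all }u\text{ and }\mu_1\le\mu_2. \tag{7}$$

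Our bounds are stronger for hyperbolic programs. A homogeneous polynomial $\Phi$ of degree $m$ is *hyperbolic* with respect to $E$ if $\Phi(E)>0$ and $\lambda\mapsto\Phi(\lambda E-U)$ has only real roots for every $U$. The points $U$ for which all roots are positive form an open convex cone $\mathcal K$, and any point of $\mathcal K$ can serve as $E$. We speak of the *hyperbolic case* when
$$\pi(x)=\Phi(X(x)),\qquad D=\{x\mid X(x)\in\mathcal K\},$$
for an affine map $X$. Self-concordance with parameter $m$ is then automatic [8]. This case includes linear matrix inequalities of order $m$, and systems of $m/2$ convex quadratic or second-order cone constraints.

For $X\in\mathcal K$, let $\langle\cdot,\cdot\rangle_X$ be the Hessian form of $-\ln\Phi$ at $X$. By homogeneity, $\langle X,X\rangle_X=m$, and the derivative of $-\ln\Phi$ at $X$ along $V$ is $-\langle X,V\rangle_X$. We use the Helton–Vinnikov theorem [9] in the form given in [11].

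**(F4)** For $E\in\mathcal K$ and any $U,V$, there are real symmetric matrices $\hat U,\hat V$ of order $m$ such that $\Phi(aE+bU+cV)=\Phi(E)\det(aI+b\hat U+c\hat V)$ for all $a,b,c$.

On the span of $E,U,V$, the cone $\mathcal K$ thus corresponds to the positive definite matrices, and $\langle Y,Z\rangle_X=\operatorname{tr}(\hat X^{-1}\hat Y\hat X^{-1}\hat Z)$. In particular, for every $E\in\mathcal K$,
$$\langle U,V\rangle_E\ge0\ \text{ if }U,V\in\operatorname{cl}\mathcal K,\qquad aE+V\in\operatorname{cl}\mathcal K\ \text{ if }a\ge\langle V,V\rangle_E^{1/2}. \tag{8}$$

Finally, we need quantifier elimination. Say that a semialgebraic set has *complexity* at most $N\ge2$ if it is defined by sign conditions on at most $N$ polynomials of degree at most $N$. The next two statements are special cases of [5, Theorem 14.16]. They hold for arbitrary real coefficients.

**(F5)** Let a subset of $\mathbb R^{3+k}$ be defined by $O(1)$ polynomials of degree at most $d\ge2$. Its projection to $\mathbb R^3$ has complexity $d^{O(k)}$.

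**(F6)** Let a set be defined from sets of complexity $N$ by a fixed first-order formula in $O(1)$ real variables. Then it has complexity $N^{O(1)}$.

## 3 Dependence of the Central Path on the Objective

We now let the objective move along a line and bound the velocity of the path for all $\mu$ at once. Quantifier elimination was used in [4] to bound the degree of a single central path. Here we apply it to a curve that crosses a family of paths and meets each of them where it is fast.

**Theorem 3.1** *Let $g,u\in\mathbb R^n$ and $K>0$, and let $x_s(\mu)$ be the central path for the objective $g+su$. The set*
$$\{s\in\mathbb R\mid\text{for some }\mu>0,\ x_s(\mu)\text{ exists and }|u^Tx_s'(\mu)|\ge K\} \tag{9}$$
*has Lebesgue measure at most $m^{O(n)}/K$.*

The proof uses the fact that an algebraic function cannot imitate an exponential for long. Estimates of this kind are known as Bernstein-type inequalities; see [17]. We prove the version we need by a Newton polygon argument.

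**Lemma 3.2** *Let $Q(s,z)$ be a nonzero real polynomial of degree at most $\Delta\ge2$, and let $J$ be a bounded interval of positive length. There is a subinterval $J'$ of length $|J|/(2\Delta^3)$ with the following property. If $f:J'\to(0,\infty)$ is $C^1$ outside a finite set and $Q(s,f(s))=0$ on $J'$, then*
$$\int_{J'}\Big|\frac{d}{ds}\ln f(s)\Big|\,ds\le4\Delta^4.$$

**Proof.** Write $Q=\sum_jb_j(s)z^j$, omitting the terms with $b_j\equiv0$. Together, the $b_j$ have at most $\Delta(\Delta+1)/2\le\Delta^2-1$ complex roots. The real parts of these roots cut $J$ into at most $\Delta^2$ pieces. The midpoint $s_0$ of the longest piece is at distance at least $\rho=|J|/(2\Delta^2)$ from every root. Let $J'=\{s\mid|s-s_0|\le\rho/(2\Delta)\}$. By factoring $b_j$, we obtain
$$\tfrac12\le|b_j(s)/b_j(s_0)|\le2\qquad\text{for }s\in J'.$$

Suppose that $s\in J'$, $z>0$, and $Q(s,z)=0$. The largest of the numbers $|b_i(s)|z^i$ is then at most $\Delta$ times the second largest. Hence, for some $i\ne j$,
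$$\frac14\le\frac{|b_i(s_0)|}{|b_j(s_0)|}\,z^{i-j}\le4\Delta.$$
For each pair $(i,j)$, this confines $\ln z$ to a fixed interval of length at most $\ln(16\Delta)\le2\Delta$. There are at most $2\Delta^2$ pairs, so the values of $\ln f$ lie in a set of measure at most $4\Delta^3$.

For all but finitely many $z$, the polynomial $Q(\cdot,z)$ is nonzero, so $f$ takes the value $z$ at most $\Delta$ times. The result follows from the change-of-variables formula. ∎

**Proof of Theorem 3.1.** We regard $B=-\ln\pi$ as defined wherever $\pi>0$. Let $\Sigma$ be the set of triples $(s,\mu,\zeta)$ with $\mu>0$ and $\zeta>0$ for which there are $x,y\in\mathbb R^n$ such that
$$\pi(x)=\zeta,\qquad g+su+\mu\nabla B(x)=0,\qquad\mu\nabla^2B(x)y=-\nabla B(x), \tag{10a}$$
$$|\mu\nabla B(x)^Ty|\le m,\qquad|u^Ty|\ge K. \tag{10b}$$
Let $S$ be the projection of $\Sigma$ to the $s$-axis. Taking $x=x_s(\mu)$ and $y=x_s'(\mu)$, we see from (5) that $S$ contains the set (9).

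Clear the denominators in (10), which are powers of $\pi(x)$, and combine the equations into one sum of squares. This leaves $O(1)$ polynomials of degree $O(m)$. By (F5), $\Sigma$ has complexity $m^{O(n)}$. By (F6), $S$ is a union of $m^{O(n)}$ points and intervals. It therefore suffices to show that every bounded interval $J\subset S$ has length at most $m^{O(n)}/K$.

We select a point of $\Sigma$ above each $s\in S$ by the usual rule for definable choice [7, Chapter 6]. From a nonempty semialgebraic subset of $(0,\infty)$, choose the least element if there is one. Otherwise the set begins with a maximal open interval $(a,b)$, and we choose $\min\{(a+b)/2,\,a+1\}$. Applying this rule first to $\mu$ and then to $\zeta$ gives positive functions $\mu(s)$ and $\zeta(s)$ with $(s,\mu(s),\zeta(s))\in\Sigma$.

By (F6), the graphs of these two functions have complexity $m^{O(n)}$. A graph has empty interior, so it lies in the zero set of the product of the nonzero polynomials that define it. Hence some nonzero polynomial $Q$ of degree at most $\Delta=m^{O(n)}$ vanishes on both graphs.

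Next choose semialgebraic functions $x(s)$ and $y(s)$ that satisfy (10). Their complexity plays no role. All four functions are $C^1$ outside a finite subset of $J$. With a dot denoting $d/ds$, the second equation in (10a) gives
$$u+\dot\mu\,\nabla B+\mu\nabla^2B\,\dot x=0.$$
Take the inner product with $y$. By the third and first equations in (10a),
$$\mu y^T\nabla^2B\,\dot x=-\nabla B^T\dot x=\dot\zeta/\zeta.$$
Therefore
$$u^Ty=-\frac{\dot\zeta}{\zeta}-(\mu\nabla B^Ty)\,\frac{\dot\mu}{\mu}. \tag{11}$$
By (10b), we have $K\le|\dot\zeta/\zeta|+m|\dot\mu/\mu|$ at all but finitely many points of $J$. Integrating over the subinterval $J'$ of Lemma 3.2 gives
$$K|J|/(2\Delta^3)\le4(m+1)\Delta^4.$$
Thus $|J|\le8(m+1)\Delta^7/K=m^{O(n)}/K$. ∎

For an objective $g$ such that $x(\mu_0)$ exists, define
$$\kappa=\max\Big\{1,\ \mu_0\sup_{0<\mu\le\mu_0}\|x'(\mu)\|_{x(\mu_0)}\Big\}. \tag{12}$$
This is an affine-invariant Lipschitz constant of the path. It can be infinite, as it is in (3) with $s=0$.

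Our probabilistic model is the following. We are given $\bar g\in\mathbb R^n$, $x_0\in D$, $\mu_0>0$, and $\sigma\in(0,1/8]$, and we assume that
$$\|\bar g/\mu_0+\nabla B(x_0)\|_{x_0}^*\le\tfrac18,\qquad g=\bar g+\mu_0\xi,\qquad\xi\text{ is uniform in }\{\|\xi\|_{x_0}^*\le\sigma\}. \tag{13}$$
For instance, if $D$ is bounded, then $x_0$ may be its analytic center, $\bar g$ any nonzero vector, and $\mu_0=8\|\bar g\|_{x_0}^*$. The perturbation then has relative size at most $8\sigma$.

**Corollary 3.3** *Under (13), $\operatorname{Prob}(\kappa>K)\le m^{O(n)}/(\sigma K)$ for all $K\ge1$. Consequently, the expectation of $\ln\kappa$ is $O(n\ln m+\ln(1/\sigma))$.*

**Proof.** By scaling the objective and changing coordinates, we may assume that $\mu_0=1$ and $H(x_0)=I$. For every $\xi$ in the ball we have $\delta(x_0,1)\le1/4$. By (F3) and (F1), $x(1)$ exists and $\|\cdot\|_{x(1)}\le2|\cdot|$. Hence $\kappa>K$ implies that $|x_j'(\mu)|\ge K/(2\sqrt n)$ for some coordinate $j$ and some $\mu$.

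Fix $j$. By Theorem 3.1, this event meets each line parallel to the $j$-th axis in a set of measure at most $2\sqrt n\,m^{O(n)}/K$. The $(n-1)$-dimensional volume of a central section of the ball is at most $n/(2\sigma)$ times the volume of the ball. Fubini's theorem and a sum over $j$ give the first claim, since powers of $n$ are absorbed in $m^{O(n)}$. The second claim follows by integrating the tail bound. ∎

## 4 Global Behavior of the Newton Directions

Until Theorem 4.4, we fix an objective with $\kappa<\infty$. Then $x^*=\lim_{\mu\downarrow0}x(\mu)$ exists and solves (1). Define
$$v(\mu)=x(\mu)-\mu x'(\mu)-x^*.$$
By (5) and (6), $v(\mu)$ is the amount by which the step $\theta p$ from $x(\mu)$ misses $x^*$ in the limit $\theta\downarrow0$. We show that it is small except near at most $m$ scales.

**Theorem 4.1** *There is a set $T$ of at most $m$ real numbers such that, for all $t\ge0$ and $\mu=2^{-t}\mu_0$,*
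$$\|v(\mu)\|_{x(\mu)}^2\le2^{\,W-\operatorname{dist}(t,T)}. \tag{14}$$
*Here we may take*

*(i) $W=m\log_2(3000\kappa^2)$ in general;*

*(ii) $W=3\log_2(2m\kappa)$ in the hyperbolic case.*

*If $T$ is empty, (14) means that $v\equiv0$.*

**Proof.** We may assume that $\mu_0=1$, $x^*=0$, and $H(x(1))=I$. Write $x=x(\mu)$ and $v=v(\mu)$. From (5) and (12),
$$|x|\le\kappa\mu,\qquad|v|\le2\kappa\mu,\qquad0\le g^Tx\le m\mu,\qquad H(x)v=H(x)x+\nabla B(x). \tag{15}$$

For (i), split $\pi$ into its homogeneous parts $\pi_0,\ldots,\pi_m$, and put
$$a_j=\max_{|z|\le1}|\pi_j(z)|,\qquad A=\max_ja_j\mu^j.$$
We use Bernstein's classical growth estimate. If a polynomial of degree at most $m$ is bounded by $M$ on $[-1,1]$, then it is bounded by $M(2|\zeta|+1)^m$ at every complex $\zeta$. By Cauchy's inequality, its coefficients are then bounded by $3^mM$.

We first bound $\pi(x)$ from below. For $|u|<1$, the point $y=\mu(x(1)+u)$ lies in $D$, by (F1) and convexity. It satisfies $g^Ty/\mu\le m+\sqrt m\le2m$. Since $P(x;\mu)\le P(y;\mu)$ and $g^Tx\ge0$, we have
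$$0<\pi(y)\le M:=e^{2m}\pi(x).$$
Thus $z\mapsto\pi(\mu z)$ is bounded by $M$ on the unit ball about $x(1)$. Because $|x(1)|\le\kappa$, the growth estimate on lines through $x(1)$ bounds this polynomial by $(5\kappa)^mM$ on the unit ball about the origin. The coefficient estimate on lines through the origin then gives
$$A\le(15\kappa)^mM\le(111\kappa)^m\pi(x). \tag{16}$$

Let $k$ attain the maximum in $A$, and put
$$A_2=\max_{j\ne k}a_j\mu^j,\qquad R=\sum_{j\ne k}(j-k)\pi_j.$$
By Euler's identity, for $z\in D$,
$$\psi(z):=-\nabla B(z)^Tz=k+R(z)/\pi(z).$$
The last relation in (15) says that $\nabla\psi(x)=-H(x)v$. Hence
$$\|v\|_x^2=-\nabla\psi(x)^Tv=-\frac{\nabla R(x)^Tv+R(x)\,\nabla B(x)^Tv}{\pi(x)}. \tag{17}$$

We estimate the numerator. By (5) and (15),
$$|\nabla B(x)^Tv|=|g^Tx/\mu-g^Tx'|\le m,\qquad|R(x)|\le m^2\kappa^mA_2.$$
The polynomial $s\mapsto\pi_j(x+sv)$ is bounded by $a_j(3\kappa\mu)^j$ on $[-1,1]$, so its linear coefficient satisfies $|\nabla\pi_j(x)^Tv|\le(9\kappa)^ma_j\mu^j$. The numerator in (17) is therefore bounded in absolute value by
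$$m^2(9\kappa)^mA_2+m^3\kappa^mA_2\le2m^2(9\kappa)^mA_2\le(27\kappa)^mA_2.$$
Together with (16), this gives $\|v\|_x^2\le(3000\kappa^2)^mA_2/A$.

Let $T$ be the set of breakpoints of the convex piecewise linear function $t\mapsto\max_j(\log_2a_j-jt)$ on $\mathbb R$. It has at most $m$ elements. If $d=\operatorname{dist}(t,T)$, the line with index $k$ is maximal on $[t-d,t+d]$. Every other line differs from it in slope by at least $1$, and so lies at least $d$ below it at $t$. Thus $A_2/A\le2^{-d}$, which proves (i).

For (ii), write $E$, $X$, and $X^*$ for the images of $x(1)$, $x$, and $x^*$ under the affine map, and $V$ for the image of $v$ under its linear part. The last relation in (15) gives
$$\|v\|_x^2=\langle V,X-X^*\rangle_X-\langle V,X\rangle_X=-\langle V,X^*\rangle_X.$$
(This is a form of the identity of Nesterov and Tunçel [16, Lemma 2].) Since $\langle V,V\rangle_E^{1/2}=|v|\le2\kappa\mu$, we have $2\kappa\mu E+V\in\operatorname{cl}\mathcal K$ by (8). Applying the first part of (8) at $X$, we obtain
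$$\|v\|_x^2\le2\kappa\mu\,\langle E,X^*\rangle_X. \tag{18}$$

Use (F4) to represent $E,X,X^*$ by matrices $I$, $\hat X\succ0$, and $\hat X^*\succeq0$. Let $u_i$ be orthonormal eigenvectors of $\hat X^*$, with eigenvalues $\lambda_i$. The $\lambda_i$ are the roots of $\Phi(\lambda E-X^*)$, so they do not depend on $\mu$. The matrix $Z=\hat X-\hat X^*$ has Frobenius norm $|x|\le\kappa\mu$. By (5),
$$\operatorname{tr}\hat X^{-1}=m+\langle E-X,X\rangle_X=m+g^T(x(1)-x)/\mu\le m/\mu.$$
Hence
$$|\hat X^{-1}u_i|\le m/\mu,\qquad\lambda_i|\hat X^{-1}u_i|=|u_i-\hat X^{-1}Zu_i|\le2m\kappa.$$
It follows that
$$\mu\langle E,X^*\rangle_X=\mu\sum_i\lambda_i|\hat X^{-1}u_i|^2\le4m^2\kappa^2\sum_{\lambda_i>0}\min\Big\{\frac{\lambda_i}{\mu},\frac{\mu}{\lambda_i}\Big\}.$$
With $T=\{-\log_2\lambda_i\mid\lambda_i>0\}$, inequality (18) now gives $\|v\|_x^2\le8m^3\kappa^3\,2^{-\operatorname{dist}(t,T)}$. ∎

We next pass from $v$ to the step that is actually taken from an inexact center.

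**Lemma 4.2** *Let $0<\mu\le\mu_0$, $0<\theta<1$, and $\delta=\delta(x,\mu)\le1/100$. Let $p$ be the Newton direction for $P(\cdot;\theta\mu)$ at $x$, and let $\gamma$ be the maximum of $\|v(s)\|_{x(s)}$ over $s\in[\theta\mu,\mu]$. Then*
$$\|x+\theta p-x(\theta\mu)\|_{x(\theta\mu)}\le(12m\gamma+18m^2\delta)/\theta.$$

**Proof.** Put $\bar x=x(\mu)$ and $\tilde x=\bar x-(1-\theta)\mu x'(\mu)$. By (5) and (6),
$$x+\theta p-\tilde x=(x-\bar x)-\theta H(x)^{-1}w-(1-\theta)\big[H(x)^{-1}-H(\bar x)^{-1}\big]g/\mu.$$
We use (F1), (F3), and $\|g/\mu\|_{\bar x}^*\le\sqrt m$. In the norm at $\bar x$, the three terms are at most $1.1\delta$, $1.1\delta$, and $2.2\sqrt m\,\delta$. Since $m\ge2$,
$$\|x+\theta p-\tilde x\|_{\bar x}\le3m\delta. \tag{19}$$
By (7), the same vector has norm at most $18m^2\delta/\theta$ at $x(\theta\mu)$.

The derivative of $(x(s)-x^*)/s$ is $-v(s)/s^2$. Since $\tilde x=x^*+\theta(\bar x-x^*)+(1-\theta)v(\mu)$, we have
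$$\tilde x-x(\theta\mu)=(1-\theta)v(\mu)-\theta\mu\int_{\theta\mu}^{\mu}\frac{v(s)}{s^2}\,ds.$$
By (7), the norm of this vector at $x(\theta\mu)$ is at most $6m\gamma/\theta+6m\gamma\ln(1/\theta)\le12m\gamma/\theta$. ∎

The method below needs no knowledge of $\kappa$ or $T$. It squares the reduction factor after a success and takes its square root after a failure. As in [12, 16], the centering tolerance tightens as the steps lengthen. We put $\tau(\theta)=(\theta/(8m))^4$.

**Algorithm.** We are given $\epsilon\in(0,1/4]$ and $x_0$ with $\delta(x_0,\mu_0)\le1/4$. Set $\mu=\mu_0$ and $\theta=1/2$, and take full Newton steps from $x_0$ until $\delta(x,\mu)\le\tau(1/2)$. While $\mu>\epsilon\mu_0$, compute $\hat x=x+\theta p$ from (6) and do one of the following.

(a) If $\hat x\in D$ and $\delta(\hat x,\theta\mu)\le\theta/(16m)$, accept the step. Replace $(x,\mu,\theta)$ by $(\hat x,\theta\mu,\theta^2)$ and take three full Newton steps.

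(b) If the step is rejected and $\theta<1/2$, replace $\theta$ by $\sqrt\theta$.

(c) If the step is rejected and $\theta=1/2$, halve $\mu$ by the short-step method. Then take full Newton steps until $\delta(x,\mu)\le\tau(1/2)$.

We work in exact real arithmetic. Every solution of a linear system with matrix $H$ counts as a Newton step, including those spent on rejected trials and on evaluating $\delta$. Cases (a) and (b) cost $O(1)$ Newton steps. Case (c) and the initialization cost $O(\sqrt m)$.

Each iteration starts with
$$\delta(x,\mu)\le\tau(\theta). \tag{20}$$
This is clear after (b) and (c). If a step with factor $\theta$ is accepted, then by (F3) the three Newton steps leave $\delta\le(\theta/(8m))^8\le\tau(\theta^2)$.

**Theorem 4.3** *The algorithm stops after $O(m^\alpha\ln(m\kappa)+m\ln\ln(1/\epsilon))$ Newton steps, where $\alpha=5/2$ in general and $\alpha=3/2$ in the hyperbolic case.*

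**Proof.** Write $\mu=2^{-t}\mu_0$ and $\theta=2^{-h}$. At the start of each iteration, $t$ is an integer and $h\ge1$ is a power of two. With $T$ and $W$ from Theorem 4.1, put
$$d(t)=\operatorname{dist}(t,T\cup\{0\}),\qquad W_1=W+4\log_2(32m),\qquad L=\log_2(1/\epsilon).$$

We first show that the step is accepted whenever
$$d(t)\ge W_1+5h. \tag{21}$$
On $[t,t+h]$ we have $d\ge d(t)-h$, so (14) and (21) give $\gamma\le(\theta/(32m))^2$ in Lemma 4.2. Using (20), we obtain
$$\|\hat x-x(\theta\mu)\|_{x(\theta\mu)}\le\frac{12\theta}{1024m}+\frac{18\theta^3}{4096m^2}\le\frac{\theta}{32m}.$$
By (F1), $\hat x\in D$ and $\delta(\hat x,\theta\mu)\le\theta/(16m)$, as claimed.

Case (c) therefore occurs only at integers $t$ with $d(t)<W_1+5$, and at most once at each. There are $O(mW_1)$ such integers, so the total cost of case (c) is $O(m^{3/2}W_1)$.

Next we show by induction that each iteration starts with
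$$d(t)\le W_1+10h. \tag{22}$$
Initially $d(0)=0$. In case (a), $d(t+h)\le W_1+11h$, and $h$ is doubled. In case (b), inequality (21) fails, so $d(t)<W_1+10(h/2)$. In case (c), $d(t+1)<W_1+6$ and $h=1$. Thus (22) is preserved.

An iteration of type (a) or (c) moves from $t$ to $t+h$. By (22), the function $\omega(s)=\max\{1,d(s)-W_1\}$ is at most $11h$ on $[t,t+h]$. Hence the integral of $1/\omega$ over this interval is at least $1/11$. These intervals do not overlap, and all but the last lie in $[0,L]$. Their number is therefore at most
$$1+11\int_0^L\frac{ds}{\omega(s)}\le1+11\sum_{a\in T\cup\{0\}}\int_0^L\frac{ds}{\max\{1,|s-a|-W_1\}}\le1+22(m+1)\big(W_1+1+\ln(1+L)\big).$$

Finally, case (b) occurs no more often than case (a), because $h$ starts at $1$ and never falls below $1$. The total number of Newton steps is $O(m^{3/2}W_1+m\ln(1+L))$. Substituting the two values of $W$ completes the proof. ∎

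For any objective, even one with $\kappa=\infty$, there are at most $L+1$ iterations of types (a) and (c). The algorithm therefore also retains the classical bound. Combining this remark with Theorem 4.3 and Corollary 3.3, we arrive at our main result.

**Theorem 4.4** *Let $D\subset\mathbb R^n$ be a convex component of $\{\pi>0\}$ that contains no line. Suppose that the polynomial $\pi$ has degree at most $m$, where $m\ge2$, and that $-\ln\pi$ is a self-concordant barrier on $D$ with parameter at most $m$. Let $g$ be drawn as in (13), and let $0<\beta<1$. Then, with probability at least $1-\beta$, the following holds for all $\epsilon\in(0,1/4]$. Started from $(x_0,\mu_0)$, the algorithm finds a point of $D$ whose value $g^Tx$ is within $2m\mu_0\epsilon$ of the optimum of (1) in*
$$O\Big(m^{\alpha}\Big(n\ln m+\ln\frac1{\sigma\beta}\Big)+m\ln\ln\frac1\epsilon\Big)$$
*Newton steps, where $\alpha=5/2$ in general and $\alpha=3/2$ in the hyperbolic case.*

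*The same bound with $\beta$ omitted holds for the expected number of Newton steps. For every outcome of $g$, the number of Newton steps is also $O(\sqrt m\ln(1/\epsilon))$.*

## 5 Discussion

Theorem 4.4 adds a global reason for linearizing the objective to the local ones given in [10]. For most linear objectives, long Newton steps are available outside at most $m$ intervals of $\ln\mu$ of polynomial length. The data determine where these intervals lie, but the bound on their number and length does not depend on the data. A nonlinear objective $f$ can be linearized with an extra variable, provided that the enlarged problem satisfies our assumptions. The perturbation (13) then amounts, after scaling, to adding a small random linear term to $f$.

The theorem has limits. It concerns the objective $g$, and says that slow objectives are rare in every ball of the form (13). It gives nothing new for a prescribed $\bar g$. It counts Newton steps rather than bit operations. It improves on the classical bound only when $\ln(1/\epsilon)$ exceeds a polynomial in $m$, $n$, and $\ln(1/\sigma)$. In that range the gain can be exponential: for $\epsilon=2^{-2^k}$, the dependence on $k$ drops from $\sqrt m\,2^k$ to $mk$.

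We do not know the best dependence of the first term on $m$ and $n$. For our algorithm, however, some dependence on $\ln(1/\sigma)$ is necessary, and the term $m\ln\ln(1/\epsilon)$ is sharp. To see this, suppose that a step is accepted. In the notation of Lemma 4.2, (19) and (20) show that $\bar x+(\tilde x-\hat x)/\theta\in D$. Averaging this point with $\hat x$ shows that $(\theta\bar x+\tilde x)/(1+\theta)\in D$. Since $0\le1-2\theta\le(1-\theta)/(1+\theta)$, we conclude that
$$x(\mu)-(1-2\theta)\mu x'(\mu)\in D. \tag{23}$$

- **Example:** We return to (3), with $\bar g=(0,1)^T$, $\mu_0=1$, and $x_0$ the corresponding center. Each $g$ in (13) equals $(s,1)^T$ times a factor between $7/8$ and $9/8$, where $s=O(\sigma)$. The factor only rescales $\mu$. While $\mu\ge s^2$, relations (4) and (23) give $2\theta>(1-2\theta)^2/9$, and hence $\theta>1/25$. The algorithm therefore needs $\Omega(\min\{\ln(1/\sigma),\ln(1/\epsilon)\})$ iterations for every outcome of $g$.

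- **Example:** Let $n=1$, $D=(0,\infty)$, and $\pi(x)=\prod_{j=1}^m(x+b_j)$, where $b_m=0$ and $b_j=2^{-jM}$ for $j<m$. Here $M$ is a large integer. Take $g=\mu_0=1$ and $\epsilon=2^{-mM}$. Perturbing $g$ again only rescales $\mu$ by a bounded factor. On the central path, $1/\mu=\sum_j(x+b_j)^{-1}$, so $x\le m\mu$. Condition (23) becomes
$$2\theta>\mu\sum_j\frac{b_j}{(x+b_j)^2}\ge\frac1{(m+1)^2}\max_{j<m}\,\min\Big\{\frac{\mu}{b_j},\frac{b_j}{\mu}\Big\}.$$
With $c=1+2\log_2(m+1)$, every move from $t$ to $t+h$ thus satisfies $h\le|t-jM|+c$ for all $1\le j<m$. The first iterate with $t\ge jM$ has $t-jM+c\le2c$, and this quantity at most doubles in each later iteration. Each of the $m-1$ intervals $[jM,(j+1)M)$ therefore takes at least $\log_2(M/(2c))$ iterations. As $M\to\infty$, the total is at least $(1-o(1))(m-1)\log_2\log_2(1/\epsilon)$.
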